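# WAVELET SHRINKAGE FOR NON-GAUSSIAN LONG MEMORY DATA: WHITE NOISE RATES AND EXACT ADAPTIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gaussian long range dependent errors slow the minimax rate in equispaced regression by a power of the sample size. We show that this loss disappears when the errors are a smooth, increasing, non-affine transformation of the same Gaussian sequence. Under growth conditions on the transformation, the minimax risk over a Besov body is asymptotic to that of a white noise model with variance $1/(nI)$, for an explicit Fisher information $I>0$. One estimator attains this risk, constant included, without knowing the transformation, the dependence or the Besov parameters. It regresses the data on nonlinear functions of their own increments and applies wavelet shrinkage to the residuals. Only the overall mean remains subject to the long memory rate.

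*Key words and phrases:* Adaptation, Besov body, Fisher information, Gaussian subordination, Hermite rank, long range dependence, minimax risk, unbiased risk estimate, wavelet shrinkage.

## 1. Introduction

Consider the recovery of a function $f$ from

$$Y_i=f(i/n)+e_i,\qquad i=1,\dots,n, \tag{1}$$

where the errors are stationary, with correlations of order $h^{-\alpha}$ at lag $h$ and $0<\alpha<1$. For Gaussian errors and $f$ of smoothness $\sigma$, the minimax squared error has order $n^{-2\sigma\alpha/(2\sigma+\alpha)}$, against $n^{-2\sigma/(2\sigma+1)}$ under independence (Hall and Hart (1990), Wang (1996), Johnstone and Silverman (1997)). Johnstone (1999) proved, in a fractional Brownian motion model, that thresholds chosen by an unbiased risk estimate attain the minimax *threshold* risk adaptively. He raised the question of stationary non-Gaussian errors.

A standard non-Gaussian model is $e_i=G(X_i)$, with $X$ a Gaussian long memory sequence (Taqqu (1975)). Work on this model has found the slow rates again: see Csörgő and Mielniczuk (1995) for kernel estimators, Li and Xiao (2007) for wavelet estimators and Beran (1991) for $M$-estimators of location. Statistics of high Hermite rank fluctuate less, but Bai and Taqqu (2018) argue that a rank above one cannot be relied on when $G$ is unknown. Long memory is known to be largely harmless when the design is random (Efromovich (1999), Yang (2001), Kulik and Raimondo (2009)). That mechanism is absent from (1).

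We show that, among the regular increasing transformations $G$ specified below, the slow rate is minimax only if $G$ is affine, that is, only if the errors are Gaussian. In every other case the rate is that of independent errors, however small $\alpha$ may be. We also find the exact asymptotic minimax risk over *all* estimators, and attain it without knowledge of the error law.

The reason is as follows. Over a short stretch of data, the low frequencies of $X$ act as a shift $X_i\mapsto X_i+\tau$. If $G$ is affine, this cannot be told apart from a change in $f$. Otherwise it alters the distribution of the increments of $Y$, which $f$ hardly affects. The increments therefore measure the low frequency noise, and it can be subtracted. Subtracting a regression on shift invariant statistics is the idea of Pitman (1939). For independent errors it improves on the sample mean except in the normal case (Kagan, Linnik and Rao (1965)). Here the improvement is by a power of $n$.

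### 1.1. Basic definitions and notation

Let $n=2^J$. Fix an orthonormal basis $\{1,\psi_{jk}:j\ge0,\ 1\le k\le2^j\}$ of $L^2[0,1]$, obtained by periodizing a compactly supported Lipschitz wavelet with scaling function $\phi$. Daubechies wavelets with three or more vanishing moments will do. The rows $a^{jk}=(\langle\psi_{jk},\phi_{Ji}\rangle)_{i=1}^n$, $j<J$, of the discrete transform are orthonormal, and orthogonal to constants.

For a series $x$ and weights $a$, write $x(a)=\sum a_ix_i$. Euclidean and Hilbert norms are written $|\cdot|$, and $\ell_p$ norms $|\cdot|_p$. The Besov body is

$$\mathcal F=\Big\{f=\sum_{j,k}\theta_{jk}\psi_{jk}:\ \sum_j\big(2^{j(\sigma+1/2-1/p)}|\theta_j|_p\big)^q\le C^q\Big\}, \tag{2}$$

with the usual change for $q=\infty$. Its members have integral zero. Our estimator is unchanged when a constant is added to the data, and that constant is discussed in Section 6.

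The estimator has two stages. Put $D=\lceil\log\log n\rceil$.

*Cleaning.* List as $L_1,L_2,\dots$ all the functions $\cos(\sum_{s=0}^wu_sy_s)$ and $\sin(\sum_{s=0}^wu_sy_s)$ with rational $u_s$ and $\sum u_s=0$. Allowing repetitions, arrange that $L_\nu$ has $w\le\nu$ and $\sum|u_s|\le\nu$. For $\nu\le D$, set $W^\nu_i=L_\nu(Y_i,\dots,Y_{i+w})$ if $i\le n-D$, and $W^\nu_i=0$ otherwise.

Cut $\{1,\dots,n\}$ into $K$ blocks of length $N_0=2^{\lfloor J/2\rfloor}$. Let $a^k$ be the Haar vector equal to $N_0^{-1/2}$ on the first half of block $k$ and $-N_0^{-1/2}$ on the second. Put

$$[x,x']=K^{-1}\sum_{k=1}^Kx(a^k)\,x'(a^k),\qquad [x]^2=[x,x]. \tag{3}$$

With $Y^\beta=Y-\sum_{\nu\le D}\beta_\nu W^\nu$, define

$$\hat\beta=\operatorname{argmin}_\beta\big\{[Y^\beta]^2+|\beta|^2/D\big\},\qquad \hat v=[Y^{\hat\beta}]^2,\qquad y_{jk}=Y^{\hat\beta}(a^{jk}). \tag{4}$$

This is a low frequency regression, in the spirit of the narrow band least squares of Robinson (1994).

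*Shrinkage.* Set $\hat\mu_{jk}=0$ if $2^j>ne^{-\sqrt{\log n}}$. At any other level, put $d=2^j$, write "ave" for the average over $k$, and compute the pretest statistic

$$\hat s_j=1-(1+\hat v)^{1/2}\operatorname{ave}\exp(-y_{jk}^2/2). \tag{5}$$

If $\hat s_j\le1/D$, let $\hat\mu_j$ minimize

$$|y_j-x|^2+\operatorname{pen}(x),\qquad \operatorname{pen}(x)=16(1+\hat v)\,d^{1/4}\,\#\{k:x_k\ne0\}^{3/4}. \tag{6}$$

This is hard thresholding at a data-based threshold.

If $\hat s_j>1/D$, put $\hat\mu_{jk}=y_{jk}-\hat\chi(y_{jk})$, where $\hat\chi$ minimizes the unbiased risk criterion

$$\operatorname{ave}\{\chi(y_{jk})^2-2\hat v\chi'(y_{jk})\}\quad\text{over}\quad\mathcal X_D=\Big\{\sum_{|k|\le D^2}x_k\Lambda(Dy-k):|x_k|\le D\Big\}. \tag{7}$$

Here $\Lambda$ is the convolution of $(1-|y|)_+$ with a smooth even density supported on $[-1,1]$, so that $\sum_k\Lambda(y-k)=1$ and $\sum_kk\Lambda(y-k)=y$.

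Finally, $\hat f=n^{-1/2}\sum\hat\mu_{jk}\psi_{jk}$.

The second stage uses known ideas. The pretest and unbiased risk criterion follow Donoho and Johnstone (1995), and (6) is a complexity penalty as in Birgé and Massart (2001). Zhang (2005) showed that estimating a general Bayes rule at each level gives exact minimaxity in white noise.

### 1.2. Error model

Integrals over frequency, including convolutions, are taken on the circle with respect to $d\omega/2\pi$. We assume $e_i=G(X_i)$, where:

**(X)** The sequence $(X_i)_{i\in\mathbb Z}$ is stationary Gaussian, with mean 0, variance 1, covariances $r(h)$ and spectral density $g$. The function $g$ is continuous away from 0, and for some $\alpha\in(0,1)$,
$$g(\omega)\asymp|\omega|^{\alpha-1}\quad(|\omega|\le\pi),\qquad r(h+1)-r(h)=O(h^{-1-\alpha}).$$

**(G)** The function $G$ is infinitely differentiable and $G'>0$. Each of $1/G',G',G'',\dots$ is $O(e^{c|x|})$ for some $c$.

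Fractional Gaussian noise and fractional ARIMA noise with long memory satisfy (X). Examples for (G) are $e^x$, $\sinh x$ and $x+x^3$.

Put $b=1/G'$, let $g_b$ be the spectral density of $b(X_i)-Eb(X_i)$, and define

$$I=E\,b'(X_0)^2+\int g_b/g. \tag{8}$$

Then $I<\infty$, and $I>0$ exactly when $G$ is not affine.

Let $R_n(\mathcal F)=\inf_{\tilde f}\sup_{\mathcal F}E\|\tilde f-f\|^2$ be the minimax $L^2[0,1]$ risk in (1). The infimum is over all estimators, which may use $G$, $g$ and $\mathcal F$. Let $R_W(\epsilon^2;\mathcal F)$ be the minimax risk when each $\theta_{jk}$ is observed with an independent $N(0,\epsilon^2)$ error. This is the quantity studied by Donoho and Johnstone (1998).

**Theorem 1.** *Assume* (X) *and* (G), *and that $G$ is not affine. Let $1\le p,q\le\infty$, $0<C<\infty$ and $\sigma>\max(1/p,1/2)$. Then, as $n\to\infty$,*

$$\sup_{f\in\mathcal F}E\|\hat f-f\|^2\ \sim\ R_n(\mathcal F)\ \sim\ R_W\Big(\frac1{nI};\mathcal F\Big)\ \asymp\ n^{-2\sigma/(2\sigma+1)}. \tag{9}$$

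By contrast, soft thresholding of the original data, with any fixed thresholds, has maximum risk of order at least $n^{-2\sigma\alpha/(2\sigma+\alpha)}$ for every $G$ (Proposition 7). In this model the minimax threshold risk therefore exceeds the minimax risk by a power of $n$.

The information $I$ has a lower bound that does not involve the dependence. The Hermite expansion of $b$ gives $g_b=\operatorname{Var}b(X_0)\cdot(g*Q)$ for a probability measure $Q$. Two applications of Jensen's inequality give $\int(g*Q)/g\ge\exp\int\{\log(g*Q)-\log g\}\ge1$. Hence

$$I\ \ge\ I_0-\{Eb(X_0)\}^2, \tag{10}$$

where $I_0=Eb(X_0)^2+Eb'(X_0)^2$ is the Fisher information for location of a single error. For lognormal errors, $I\ge(1-1/(2e))I_0$. At least 81% of the information in an independent sample survives, whatever the memory.

*Outline of paper.* Section 2 gives moment bounds and limit theorems for functions of finitely many $X_i$. Section 3 shows that subtracting a shift invariant statistic can remove the long memory and bring the long run variance down to $1/I$. Section 4 shows that (4) finds such a statistic, and derives oracle inequalities. Theorem 1 is proved in Section 5. Section 6 treats Gaussian errors, uncleaned data and the mean. Three proofs are deferred to the Appendix.

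## 2. Properties of the Subordinated Noise

A *local function* $U$ of width $w$ is a smooth complex function of $X_{-w},\dots,X_w$ which, with each of its derivatives, grows at most exponentially. Its translates are $U_i$, and $U(a)=\sum a_iU_i$. For $s\in\mathbb Z^t$, $\partial_sU$ is its partial derivative in $X_{s_1},\dots,X_{s_t}$. With $\|\cdot\|_\lambda$ the $L^\lambda(P)$ norm, $2\le\lambda<\infty$, put
$$\|U\|_{t,\lambda}=\sum_{t'\le t}\sum_{s\in\mathbb Z^{t'}}\|\partial_sU\|_\lambda,\qquad U^{(t)}=\sum_{s\in\mathbb Z^t}\partial_sU,\qquad c_t(U)=EU^{(t)}/t!.$$

The $c_t(U)$ are the Taylor coefficients of the mean of $U$ under the shift $X\mapsto X+\tau$. We say $U$ has *rank at least $l$* if $c_t(U)=0$ for $t<l$. For centred functions of $X_0$ this is the Hermite rank.

Write $H_l$ for the Hermite polynomial $H_l(X_0)$, so that $c_t(H_l)=\delta_{tl}$, and put $m=\lfloor1/\alpha\rfloor$. A function of rank at least $m+1$ is called *short*. Every $U$ has a short part $U^\flat=U-\sum_{l=0}^mc_l(U)H_l$. Set

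$$\kappa_l(N)=\sum_{1\le h\le N}h^{-l\alpha},\qquad\text{so that}\qquad N^{-t\alpha}\kappa_l(N)\le\kappa_{l+t}(N),\quad \kappa_{m+1}(\infty)<\infty. \tag{11}$$

The letters $A$ and $c$ denote positive constants that may change from line to line. In this section, the constants implied by $\lesssim$ and $O(\cdot)$ are at most polynomial in the widths, and in finitely many norms $\|\cdot\|_{t,\lambda}$, of the local functions involved. Note that (X) implies $r(h)=O(|h|^{-\alpha})$.

**1°. Moments.** Regard the $X_i$ as vectors in their Gaussian Hilbert space, and let $\nabla U=\sum_s(\partial_sU)X_s$ be the gradient with values in that space. For $s\in\mathbb Z^t$ put $T_s(a)=\sum_ia_iX_{i+s_1}\otimes\dots\otimes X_{i+s_t}$. If $a$ is supported on an interval of length $N$, then

$$|T_s(a)|^2=\sum_{i,i'}a_i\bar a_{i'}r(i-i')^t\lesssim\kappa_t(N)|a|^2,\qquad |T_s(a)-T_{s'}(a)|\lesssim|s-s'|_1\,|a|. \tag{12}$$

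For the second bound, change one coordinate of $s$ by one. The resulting quadratic form in $a$ has as spectral density the convolution of the bounded function $|1-e^{\mathrm i\omega}|^2g$ with a probability measure.

The Gaussian Poincaré inequality $\||F-EF|\|_\lambda\le A\||\nabla F|\|_\lambda$ holds for Hilbert valued $F$ (Pisier (1986)). Iterating it, as in Adamczak and Wolff (2015), gives

$$\|F\|_\lambda+\||\nabla F|\|_\lambda\lesssim\sum_{t=0}^m|E\nabla^tF|+\||\nabla^{m+1}F|\|_\lambda. \tag{13}$$

Apply (12) with the random weights $a_i(\partial_sU)_i$, and then Minkowski's inequality. This gives a bound that does not involve the width:

$$\||\nabla^{m+1}U(a)|\|_\lambda\le A\|U\|_{m+1,\lambda}\,|a|. \tag{14}$$

Also by (12),
$$E\nabla^tU(a)=\sum_sE\partial_sU\;T_s(a)=t!\,c_t(U)T_0(a)+O(|a|).$$
So if $U$ has rank at least $l$, where $0\le l\le m+1$, then

$$\|U(a)\|_\lambda+\||\nabla U(a)|\|_\lambda\le A(1+w)\|U\|_{m+1,\lambda}\ \kappa_l(N)^{1/2}|a|. \tag{15}$$

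**2°. Covariances.** If $V$ has rank at least $l\ge0$, then for every local $U$,

$$|EU_0V_h|\lesssim(1+|h|)^{-1-\alpha}+(1+|h|)^{-l\alpha}. \tag{16}$$

To prove this we may take $|h|>4w$. Let $X^\rho=\rho X+(1-\rho^2)^{1/2}X'$, with $X'$ an independent copy of $X$. The $t$th derivative of $\rho\mapsto EU_0(X)V_h(X^\rho)$ is $E\langle\nabla^tU_0(X),\nabla^tV_h(X^\rho)\rangle$. For $t=l$ this is $O(|h|^{-l\alpha})$. For $t<l$ and $\rho=0$ it equals
$$\sum_{s,s'}E\partial_sU\;E\partial_{s'}V\prod_{k\le t}r(h+s'_k-s_k).$$
Replacing every factor by $r(h)$ costs $O(|h|^{-1-\alpha})$ and leaves a multiple of $c_t(V)=0$. Taylor's formula gives (16).

A short $U$ thus has a finite *long run variance* $v(U)=\sum_hEU_0\bar U_h$.

Call real weights $a$ *regular of scale $N$* if $|a|=1$, the support lies in an interval of length $AN$, and $\sum|a_{i+1}-a_i|\le AN^{-1/2}$. Then $\max|a_i|\le AN^{-1/2}$ and $|1-\sum_ia_ia_{i+h}|\lesssim\min(1,|h|/N)$. For short $U$, (16) gives

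$$E|U(a)|^2=v(U)+O(N^{-c}). \tag{17}$$

The Haar vectors are regular of scale $N_0$. Since $\psi$ is Lipschitz, the $a^{jk}$ are regular of scale $n/2^j$, apart from a bounded number at each level that wrap around the ends of the sample.

**3°. Distant blocks.** Let $U$ have rank at least $l$, where $1\le l\le m+1$. Let $a,a'$ be supported on intervals of length $N$ at distance $M>4w$. Then

$$\|\langle\nabla U(a),\nabla U(a')\rangle\|_\lambda\lesssim|a||a'|\,\{M^{-\alpha}\kappa_{l-1}(N)+NM^{-1-\alpha}\}. \tag{18}$$

The inner product is $\sum a_ia'_{i'}(\partial_sU)_i(\partial_{s'}U)_{i'}\,r(i'+s'-i-s)$. Replacing the last factor by $r(i'-i)$ accounts for the second term of (18).

Next, $r(h)=\int e^{\mathrm ih\omega}k_M(\omega)$ for $|h|\ge M$, for some $k_M$ with $\int|k_M|\lesssim M^{-\alpha}$. To see this, split $r$ by a smooth partition of unity into pieces $x$ supported on $|h|\asymp M'$, for $M'=M,2M,4M,\dots$. With $\Delta$ the difference operator, Cauchy–Schwarz on $|\omega|\le1/M'$ and on its complement gives
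$$\int|\hat x|\lesssim M'^{-1/2}|x|+M'^{1/2}|\Delta x|\lesssim M'^{-\alpha}.$$

The remaining sum is therefore $\int U^{(1)}(ae^{-\mathrm i\omega\cdot})\,U^{(1)}(a'e^{\mathrm i\omega\cdot})\,k_M(\omega)$. As $U^{(1)}$ has rank at least $l-1$, Hölder's inequality and (15) prove (18). The proof uses only the separate laws of the two blocks of variables, so the bound holds under any coupling of them.

**4°. Averages over a level.** Let $a^1,\dots,a^d$ be successive translates by $N$ of a regular vector of scale $N$. Let $U,V$ be real, of ranks at least $l,l'\in[1,m+1]$. Suppose the functions $\Phi_k$ and their gradients are bounded by $(1+|x|)^{16}$. Then

$$F=\operatorname{ave}\Phi_k\Big(\frac{U(a^k)}{\kappa_l(N)^{1/2}},\frac{V(a^k)}{\kappa_{l'}(N)^{1/2}}\Big)\quad\text{satisfies}\quad\|F-EF\|_\lambda\lesssim d^{-\alpha/2}. \tag{19}$$

Indeed, $\|\langle\nabla U(a^k),\nabla U(a^{k'})\rangle\|_\lambda\lesssim\kappa_l(N)(1+|k-k'|)^{-\alpha}$, by (15) for nearby pairs and by (18) and (11) for the others. The same holds for $V$. Expand $|\nabla F|^2$ as a double sum and apply the Hölder and Poincaré inequalities.

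By (15), the vectors that wrap around contribute $O(1/d)$ in $L^\lambda$ to such an average. We may therefore use (19), and averaged forms of (20) below, for a whole wavelet level.

**5°. Normal approximation.** Let $U$ be real and short, let $a$ be regular of scale $N$, and let $|\Phi^{(t)}(x)|\le(1+|x|)^8$ for $t\le3$. With $Z$ standard normal,

$$|E\Phi(U(a))-E\Phi(v(U)^{1/2}Z)|\lesssim N^{-c}. \tag{20}$$

This quantitative relative of the theorem of Breuer and Major (1983) is proved in the Appendix.

**6°. Products.** Let $F=U_0V_h$ and $\gamma_{t't''}(h)=EU^{(t')}_0V^{(t'')}_h$. The norms $\|F\|_{t,\lambda}$ are bounded uniformly in $h$. With Sym denoting symmetrization, Leibniz' rule gives

$$E\nabla^tF(a)=\sum_{t'+t''=t}\binom t{t'}\operatorname{Sym}\sum_{s\in\mathbb Z^{t'},\,s'\in\mathbb Z^{t''}}E\{(\partial_sU)_0(\partial_{s'}V)_h\}\;T_{(s,s'+h)}(a). \tag{21}$$

By (12), the inner sum is $\gamma_{t't''}(h)T_{(0,h)}(a)+O(|a|)$. For $a$ supported in $[1,n]$, (13) and (14) now give, uniformly in $h$,
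$$\|F(a)\|_\lambda\lesssim|a|\Big\{1+\sum_{t'+t''\le m}|\gamma_{t't''}(h)|\,\kappa_{t'+t''}(n)^{1/2}\Big\}.$$

The form $[U,V]$ of (3) is a sum over $|h|<N_0$ of such terms, each with $|a|\le n^{-1/2}$. Suppose $V$ has rank at least $l\in[1,m+1]$, and let $t=t'+t''\le m$. Then (16) gives $\sum_{|h|<N_0}|\gamma_{t't''}(h)|\lesssim\kappa_{(l-t)_+}(N_0)$. Since $N_0\asymp n^{1/2}$, we also have $(\kappa_t(n)/n)^{1/2}\lesssim N_0^{-t\alpha}(\log n)^{1/2}$. By (11),

$$\|[U,V]\|_\lambda\lesssim\kappa_l(N_0)(\log n)^{1/2}. \tag{22}$$

The rank of $U$ does not enter. This is one reason for taking blocks of length $n^{1/2}$ in (3).

**7°. Hermite polynomials.** For $1\le l\le m$, the Haar vectors $a^k$ and any nonrandom series $x$ satisfy

$$EH_l(a^k)^2\asymp\kappa_l(N_0),\qquad \|[x,H_l]\|_\lambda\lesssim[x]\,\{\kappa_l(N_0)/K\}^{1/2}. \tag{23}$$

Indeed, $EH_l(a)^2=l!\int|\hat a|^2g^{*l}$, and convolving powers of $|\omega|$ gives $g^{*l}(\omega)\asymp\kappa_l(\pi/|\omega|)$. The first claim follows from (15) and from $|\hat a^k|^2\gtrsim N_0$ on $[1/N_0,2/N_0]$.

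For the second, $[x,H_l]=H_l(a)$, where $a$ is a combination of the $a^k$ with $|a|^2=[x]^2/K$. The partial sums of $a$ have norm at most $N_0|a|$, so $\int|\hat a|^2\omega^{-2}\lesssim N_0^2|a|^2$. Since $\kappa_l(\pi/|\omega|)\lesssim\kappa_l(N_0)\{1+(N_0\omega)^{-2}\}$, the case $\lambda=2$ follows. The other cases follow from the equivalence of moments for Gaussian polynomials of fixed degree.

## 3. Efficiency of Shift Invariant Corrections

In Sections 3 to 5, $G$ is not affine. We regard $L_\nu$ as the local function $L_\nu(e_0,\dots,e_w)$, and call a finite real linear combination of the $L_\nu$ a *correction*.

**Theorem 2.** (a) *For $1\le l\le m$ there is a correction $L^{l}$ with $c_{l'}(L^l)=\delta_{ll'}$ for $1\le l'\le m$.*

(b) *For every $\varepsilon>0$ there is a correction $L$ such that $c_l(e_0-L)=0$ for $1\le l\le m$ and $v((e_0-L)^\flat)\le1/I+\varepsilon$.*

*Proof.* **1°. Taylor coefficients.** For rational $u$, let $\mathcal T_u$ be the complex span of the functions $\exp(\mathrm i\sum_su_se_s)$, where the sum is finite, the $u_s$ are rational and $\sum u_s=u$. The real elements of $\mathcal T_0$ are translates of corrections.

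Put $\mathsf J(U)=\sum_{l\le2m}c_l(U)\tau^l$, an element of the finite dimensional algebra $\mathcal A=\mathbb C[\tau]/(\tau^{2m+1})$. By (16), $\mathsf J(U_0V_h)\to\mathsf J(U)\mathsf J(V)$ as $h\to\infty$. Subspaces of $\mathcal A$ are closed, so

$$\mathsf J(\mathcal T_u)\,\mathsf J(\mathcal T_{u'})\subset\mathsf J(\mathcal T_{u+u'}). \tag{24}$$

In particular, $\mathsf J(\mathcal T_u)$ contains the invertible element
$$\mathsf E_u=\lim_{k\to\infty}\mathsf J(e^{\mathrm iue_0/k})^k=\exp\{\mathrm iu\,\mathsf J(e_0)\}.$$
Hence $\mathsf J(\mathcal T_0)$ contains $\mathsf J(e^{\mathrm iue_0})\mathsf E_{-u}$, whose coefficient of $\tau$ is
$$\mathrm iu\,e^{-\mathrm iuEe_0}\;E\big[\{G'(X_0)-EG'(X_0)\}\,e^{\mathrm iue_0}\big].$$

Suppose this vanished for all rational $u$. By continuity and uniqueness of Fourier transforms, $E\{G'(X_0)\mid e_0\}$ would be constant. Since $e_0$ determines $X_0$, $G$ would be affine.

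So the algebra $\mathsf J(\mathcal T_0)$ contains 1 and an element with nonzero linear term, and is all of $\mathcal A$. Taking real parts proves (a). By (24), $\mathsf J(\mathcal T_u)=\mathcal A$ for every $u$. Choose $Q^u\in\mathcal T_u$ with $\mathsf J(Q^u)=1$.

**2°. The closure of $\mathcal T_0$.** On local functions define the seminorm
$$\mathsf N(U)=\sum_{l=1}^m|c_l(U)|+v(U^\flat)^{1/2}.$$
It vanishes on constants and on differences $U_1-U_0$. By (15) and (17), $\mathsf N(U)\le A(1+w)\|U\|_{m+1,2}$. Write $U\equiv V$ if $U-V$ lies in the $\mathsf N$-closure of $\mathcal T_0$. The following lemma is proved in the Appendix.

**Lemma 3.** *If $EU=0$ and $\mathsf J(V)=0$, then $\mathsf N\big(R^{-1}\sum_{R<h\le2R}U_0V_h\big)\to0$ as $R\to\infty$.*

Since $U_0Q^u_h=U_0+(EU)(Q^u_h-1)+(U_0-EU)(Q^u_h-1)$, the lemma shows that for every local $U$,

$$R^{-1}\sum_{R<h\le2R}U_0Q^u_h\ \longrightarrow\ U+(EU)Q^u\qquad\text{in the seminorm }\mathsf N. \tag{25}$$

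If $U\in\mathcal T_{-u}$, the left side lies in $\mathcal T_0$, so $U\equiv-(EU)Q^u$. In particular $Q^{-u}\equiv-Q^u$. Thus $U\equiv(EU)Q^u$ for all $U\in\mathcal T_u$.

Now take $U=Q^{u'}$ in (25). The left side lies in $\mathcal T_{u+u'}$ and its mean tends to 1. Hence $Q^{u+u'}\equiv Q^u+Q^{u'}$, and so $Q^u\equiv uQ^1$ for all rational $u$.

Let $\mathcal D=\sum_sb(X_s)\partial_s$ be differentiation along a common shift of the errors. On $\mathcal T_u$ it is multiplication by $\mathrm iu$. We have shown that

$$U\equiv-\mathrm i\,(E\mathcal DU)\,Q^1 \tag{26}$$

for all trigonometric polynomials in the errors with rational frequencies.

These polynomials are dense for $\|\cdot\|_{m+1,2}$ among local functions of a given width. To see this, first multiply $U$ by a smooth cutoff, which makes it a smooth compactly supported function of $e_{-w},\dots,e_w$. Then periodize it with period $2\pi k$, for a large integer $k$. Both steps converge by dominated convergence. Finally, truncate the Fourier series.

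Both $\mathsf N$ and $U\mapsto E\mathcal DU$ are continuous for this norm. So (26) holds for all local $U$. In particular, $U\equiv0$ whenever $E\mathcal DU=0$.

**3°. The score.** For an even, real, continuous function $\zeta$, let $X^\zeta$ be the sequence obtained by filtering $X$ with transfer function $\zeta$. Put

$$S^\zeta=b(X_0)X^\zeta_0-b'(X_0)\int\zeta g. \tag{27}$$

Gaussian integration by parts gives $ES^\zeta=0$ and
$$ES^\zeta_0S^\zeta_h=E\{b(X_0)b(X_h)\}\int e^{\mathrm ih\omega}\zeta^2g+E\{b'(X_0)b'(X_h)\}\Big(\int e^{\mathrm ih\omega}\zeta g\Big)^2.$$
Consequently

$$\|S^\zeta(a)\|_2\le A\|\zeta\|_*|a|,\qquad\text{where}\quad\|\zeta\|_*^2=\sup\zeta^2g+\int\zeta^2g^2. \tag{28}$$

For regular weights of scale $N\to\infty$, the density $|\hat a|^2$ converges weakly to the point mass at 0. The function $1/g$ is continuous and vanishes at 0. The covariance formula therefore gives $ES^{1/g}(a)^2\to I$.

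Even trigonometric polynomials $\zeta$ with $\zeta(0)=0$ approximate $1/g$ in $\|\cdot\|_*$. It suffices to take $\zeta=(1-\cos\omega)P(\omega)$, with $P$ uniformly close to the continuous function $\min\{A,1/((1-\cos\omega)g)\}$ and $A$ large.

For such $\zeta$, $S^\zeta$ is local and $X_0^\zeta$ is unchanged by $X\mapsto X+\tau$. Since $Eb(X_0+\tau)X_0^\zeta=Eb'(X_0+\tau)\int\zeta g$ for every $\tau$, all the $c_l(S^\zeta)$ vanish. Another integration by parts gives
$$E\mathcal DS^\zeta=\int\zeta g_b+Eb'(X_0)^2\int\zeta g.$$
As $\|\zeta-1/g\|_*\to0$, we therefore have $E\mathcal DS^\zeta\to I$. By (17) and (28), also $v(S^\zeta)\to I$.

**4°. Conclusion.** Choose $\zeta$ so that $S=S^\zeta/E\mathcal DS^\zeta$ has $v(S)<1/I+\varepsilon$. As $E\mathcal D(e_0-S)=0$, there is $L\in\mathcal T_0$ with $\mathsf N(e_0-S-L)$ as small as we please. After taking the real part and translating, $L$ is a correction. Adding $\sum_lc_l(e_0-L)L^l$ to $L$ makes the coefficients of orders $1,\dots,m$ vanish exactly, at an arbitrarily small cost in $\mathsf N$. ∎

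## 4. Asymptotic Oracle Inequalities for the Cleaned Data

From now on, implied constants may depend on the error law and on $\mathcal F$, but not on $n$ or $f$. For $L_1,\dots,L_D$, the constants of Section 2 are $O(D^A)$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-k})$ for every $k$, uniformly in $f\in\mathcal F$. Write $\xi\prec x$ if $|\xi|\le n^\delta x$ w.o.p. for every $\delta>0$. By Markov's inequality, each moment bound of Section 2 yields such a relation.

Fix $\gamma$ with $1/2<\gamma<\min\{1,\sigma-(1/p-1/2)_+\}$, so that $|\theta_j|\le C2^{-j\gamma}$ on $\mathcal F$. Then

$$\sum_{i=1}^n\ \sup_{|x-i/n|\le h/n}|f(x)-f(i/n)|^2\lesssim n(h/n)^{2\gamma},\qquad1\le h\le n. \tag{29}$$

Indeed, level $j$ contributes to the square root of the left side at most $An^{1/2}(2^jh/n)|\theta_j|$ if $2^j\le n/h$, and at most $A(2^jh)^{1/2}|\theta_j|$ otherwise.

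Write $f$ also for the series $(f(i/n))$, and put $\mu_{jk}=n^{1/2}\theta_{jk}$. Taking $h$ of order $N_0$, $1$ and $D$ in (29) gives, in turn,
$$[f]^2\lesssim n^{1/2-\gamma},\qquad\sum_{j<J,\,k}\{f(a^{jk})-\mu_{jk}\}^2\lesssim1,\qquad\sum_{i=1}^n\{W_i^\nu-(L_\nu)_i\}^2\lesssim D^A.$$
Thus, for $|\beta|\le D$,

$$Y^\beta=f+\text{const}+V^\beta+\sum_{l=1}^mc_l^\beta H_l+\rho^\beta,\qquad|\rho^\beta|\lesssim D^A. \tag{30}$$

Here $V^\beta$ is the short part of $e_0-\sum\beta_\nu L_\nu$, and the $c_l^\beta$ are its Taylor coefficients.

Let $z_{jk}=y_{jk}-\mu_{jk}$, and let $\mathcal J$ be the set of levels with $n^{1/(4\sigma+2)}\le2^j\le ne^{-\sqrt{\log n}}$.

**Proposition 4.** *For every $\varepsilon>0$, $\hat v\le1/I+\varepsilon$ w.o.p. Also $\max_{j<J,k}|z_{jk}|\prec1$. Finally, let $j\in\mathcal J$, and let the $\Phi_k$ be nonrandom with $|\Phi_k^{(t)}(x)|\le D^A(1+|x|)^8$ for $t\le3$. Then w.o.p., with probability bounds uniform in $j$ and $(\Phi_k)$,*

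$$\big|\operatorname{ave}\Phi_k(z_{jk})-\operatorname{ave}E_Z\Phi_k(\hat v^{1/2}Z)\big|\le(\log n)^{-1/3}. \tag{31}$$

*Proof.* **1°. The size of $\hat\beta$.** For large $n$, the correction of Theorem 2(b) corresponds to a fixed vector $\beta^\circ\in\mathbb R^D$. By (30), (17) and (19), the criterion in (4) at $\beta^\circ$ is at most $1/I+2\varepsilon$ w.o.p. As $\varepsilon$ is arbitrary, this proves the bound on $\hat v$. It also shows that $|\hat\beta|\le D$ w.o.p.

**2°. The remaining long memory.** Write $\kappa_l=\kappa_l(N_0)$ and $x_l=\kappa_lc_l^{\hat\beta}$. Let $\tilde W^l$ be the combination of the $W^\nu$ that corresponds to $L^l$ in Theorem 2(a). Thus $\tilde W^l=\text{const}+H_l+(L^l)^\flat+\rho^l$, with $|\rho^l|\lesssim D^A$.

The normal equations for (4) give $[Y^{\hat\beta},\tilde W^l]=O(|\hat\beta|/D)=O(1)$. That is,

$$\sum_{l'=1}^m\Gamma_{ll'}x_{l'}=O(1)-[f+V^{\hat\beta}+\rho^{\hat\beta},\tilde W^l],\qquad\Gamma_{ll'}=[H_{l'},\tilde W^l]/\kappa_{l'}. \tag{32}$$

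Let $V,V'$ range over $e_0^\flat,L_1^\flat,\dots,L_D^\flat$. Each short function in (32) is a combination of these with coefficients $O(D)$. We have the following estimates.

- Every bracket involving $f$ or a remainder $\rho$ is $\prec n^{-c}$. For $[f,H_l]$ use (23). For the others use Cauchy–Schwarz, (15), $[\rho]^2\le|\rho|^2/K$ and $\kappa_l/K\lesssim n^{-\alpha/2}$.
- By (22), $[V,V']\prec1$, $[V,H_l]\prec1$ and $[H_l,H_{l'}]\prec\kappa_{\max(l,l')}$.
- By (19) and (23), $[H_l]^2\asymp\kappa_l$ w.o.p.
- If $m\alpha=1$, so that $\kappa_m\asymp\log n$, then $|[V,V']|+|[V,H_m]|\lesssim D^A$ w.o.p. Indeed, the means are $O(D^A)$ by (16), and the fluctuations are $\prec n^{-c}$ by (19).

It follows that $\Gamma_{ll}\asymp1$ w.o.p., that every $\Gamma_{ll'}\prec1$, and that $\Gamma_{ll'}\prec\kappa_l/\kappa_{l'}\lesssim n^{-c}$ for $l'<l$.

Every term of $\det\Gamma$ except the diagonal product contains an entry with $l'<l$. Hence $\det\Gamma\asymp1$ w.o.p. The right side of (32) is $\prec1$, so Cramer's rule gives $x_l\prec1$. If $m\alpha=1$, the last equation of (32) then gives the sharper bound $|x_m|\lesssim D^A$ w.o.p.

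**3°. The wavelet coefficients.** By (30),

$$z_{jk}=V^{\hat\beta}(a^{jk})+\sum_{l=1}^mx_l\kappa_l^{-1}H_l(a^{jk})+\rho_{jk},\qquad\sum_{j,k}\rho_{jk}^2\lesssim D^A. \tag{33}$$

Since $\kappa_l(n)\lesssim\kappa_l^2$, (15) gives $\max|z_{jk}|\prec1$.

Now let $j\in\mathcal J$ and $d=2^j$, and measure vectors by the norm $(\operatorname{ave}|\cdot|^{16})^{1/16}$. The following bounds hold w.o.p.

- The remainder in (33) has norm $O(n^{-c})$.
- If $l\alpha<1$, the $l$th Hermite term has norm $\prec\kappa_l(n/d)^{1/2}/\kappa_l\asymp d^{-(1-l\alpha)/2}\le n^{-c}$.
- If $l\alpha=1$, that term has norm $O(D^A(\log n)^{-1/2})$, by (19) and the sharper bound on $x_m$.
- Each vector $(V(a^{jk}))_k$ has norm $O(D^A)$, by (15) and (19).

Take a net of mesh $1/\log n$ in $\{|\beta|\le D\}$ with $n^{o(1)}$ points, and let $\beta$ be the point nearest to $\hat\beta$. Replacing $z_{jk}$ by $V^\beta(a^{jk})$ changes the first average in (31) by $O(D^A(\log n)^{-1/2})$.

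By (19), (20) and $n/d\ge e^{\sqrt{\log n}}$, w.o.p. and simultaneously for all points of the net,
$$\operatorname{ave}\Phi_k(V^\beta(a^{jk}))=\operatorname{ave}E\Phi_k(v(V^\beta)^{1/2}Z)+O(1/\log n).$$
The same argument for the Haar vectors, with $\Phi_k(x)=x^2$ and $[f]\lesssim n^{-c}$, gives $\hat v=v(V^\beta)+O(D^A(\log n)^{-1/2})$. Since $v\mapsto E\Phi(v^{1/2}Z)$ has derivative $\frac12E\Phi''(v^{1/2}Z)$, (31) follows. ∎

Let $\Pi_j$ be the empirical distribution of the $\mu_{jk}$ at level $j$, and put $s_j=\operatorname{ave}\min(\mu_{jk}^2,1)$. In Gaussian noise of variance $v$, the rule $y-\chi(y)$ has average risk
$$\mathcal R_v(\chi,\Pi)=\int E\{v^{1/2}Z-\chi(\mu+v^{1/2}Z)\}^2\,\Pi(d\mu).$$

**Theorem 5.** *With overwhelming probability, for all $j\in\mathcal J$,*

$$2^{-j}|\hat\mu_j-\mu_j|^2\le A\,s_j^{3/4}, \tag{34}$$

$$2^{-j}|\hat\mu_j-\mu_j|^2\le\min_{\chi\in\mathcal X_D}\mathcal R_{\hat v}(\chi,\Pi_j)+AD^{-3/4}. \tag{35}$$

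*Proof.* We drop the index $j$, and work on the event where $\hat v$ is bounded and (31) holds for the $O(D^A)$ families of functions used below. First,
$$\hat s=\operatorname{ave}\big[1-\exp\{-\mu_k^2/(2+2\hat v)\}\big]+O((\log n)^{-1/3}),$$
and the average is of order $s$. So $s\lesssim1/D$ when (6) is used, and $s\gtrsim1/D$ when (7) is used.

Suppose (6) is used. Let $x_k=\mu_k1\{|\mu_k|>1\}$, and let $\mathcal S$ be the union of the supports of $x$ and $\hat\mu$. By (31), $\operatorname{ave}z_k^8\le105\hat v^4+1$. Hölder's inequality then gives $4\sum_{\mathcal S}z_k^2\le\operatorname{pen}(\hat\mu)+\operatorname{pen}(x)$. By minimality,
$$|\hat\mu-\mu|^2+\operatorname{pen}(\hat\mu)\le|x-\mu|^2+\operatorname{pen}(x)+2\langle z,\hat\mu-x\rangle.$$
The last term is at most $4\sum_{\mathcal S}z_k^2+\frac12|\hat\mu-\mu|^2+\frac12|x-\mu|^2$. Hence
$$|\hat\mu-\mu|^2\le3|x-\mu|^2+4\operatorname{pen}(x)\lesssim ds^{3/4}.$$
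As $s\lesssim1/D$, both claims follow.

Suppose (7) is used. Apply (31) to the coefficients of the average loss and of the criterion, viewed as quadratic polynomials in the parameters of $\chi$. By Stein's identity, both the average loss and $\hat v$ plus the criterion are within $O(D^A(\log n)^{-1/3})$ of $\mathcal R_{\hat v}(\chi,\Pi)$, uniformly on $\mathcal X_D$. This proves (35).

For (34), put $t=s^{-1/8}$, so that $1\le t\lesssim D^{1/8}$. Take $x_k=k/D$ for $|k|\le D(t+2)$ in (7), and $x_k=0$ otherwise. Then $\chi(y)=y$ for $|y|\le t+1$, and $|\chi|\le t+2$. The risk at $\mu$ is at most $\mu^2+O(t^{-6})$ if $|\mu|\le1$, and is $O(t^2)$ for every $\mu$. So $\mathcal R_{\hat v}(\chi,\Pi)\lesssim t^2s+t^{-6}=2s^{3/4}$. Since $D^{-1}\lesssim s$, (34) follows from (35). ∎

## 5. Proof of Exact Minimaxity

Put $d_*=2^{j_*}=n^{1/(2\sigma+1)}$. Writing $\|\Pi\|_p$ for the $L^p(\Pi)$ norm of the identity function, the constraint (2) becomes

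$$\sum_j\big(2^{(j-j_*)(\sigma+1/2)}\|\Pi_j\|_p\big)^q\le C^q. \tag{36}$$

Let $B_v(\Pi)$ be the Bayes risk for a $N(\mu,v)$ observation with prior $\Pi$. It increases with $v$. If $\mathsf p$ is the marginal density of the observation, then
$$B_v(\Pi)=v-v^2\int\mathsf p'^2/\mathsf p\,dy,\qquad\mathcal R_v(\chi,\Pi)=B_v(\Pi)+\int(\chi+v\mathsf p'/\mathsf p)^2\,\mathsf p\,dy$$
(Brown (1971)). By Cauchy–Schwarz, $\mathsf p'^2/\mathsf p$ is at most the convolution of $\Pi$ with $(y/v)^2$ times the $N(0,v)$ density. Generalized dominated convergence then shows that $B_v(\Pi)$ is jointly continuous in $v>0$ and $\Pi$, for weak convergence.

For fixed $M\ge1$, define
$$\mathcal B_{n,M}=\sup_{f\in\mathcal F}\sum_{|j-j_*|\le M}2^jB_{1/I}(\Pi_j).$$
We have $\mathcal B_{n,M}\lesssim2^Md_*$, and a two-point $\Pi_j$ at one level shows that $\mathcal B_{n,M}\ge\mathcal B_{n,1}\gtrsim d_*$. We shall prove, with $A$ independent of $M$, that

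$$n\sup_{\mathcal F}E\|\hat f-f\|^2\le\mathcal B_{n,M}+\{A2^{-M/8}+o(1)\}d_*, \tag{37}$$

$$nR_n(\mathcal F)\ge\mathcal B_{n,M}-o(d_*). \tag{38}$$

*Upper bound.* We have $n\|\hat f-f\|^2=\sum_j|\hat\mu_j-\mu_j|^2$. The following bounds hold w.o.p.

- Levels coarser than $\mathcal J$: under either rule, $|\hat\mu_j-y_j|^2\lesssim2^jD^2$. Since $z_{jk}\prec1$, these levels contribute $\prec d_*^{1/2}$.
- Levels finer than $\mathcal J$: here $\hat\mu_j=0$, and the contribution is $O(n(ne^{-\sqrt{\log n}})^{-2\gamma})=o(1)$.
- Levels in $\mathcal J$ with $j<j_*-M$: by (34), they contribute $O(2^{-M}d_*)$.
- Levels in $\mathcal J$ with $j>j_*+M$: put $\bar p=\min(p,2)$, so that $\bar p(\sigma+1/2)>3/2$. By (36), $s_j\le\|\Pi_j\|_p^{\bar p}\lesssim2^{-3(j-j_*)/2}$. By (34), these levels contribute $O(2^{-M/8}d_*)$.

At the remaining levels, (36) confines the $\Pi_j$ to a tight family. We claim that if $v_n$ satisfies $\limsup v_n\le1/I$ and $\Pi^n$ is a sequence in this family, then
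$$\limsup\Big\{\min_{\mathcal X_D}\mathcal R_{v_n}(\chi,\Pi^n)-B_{1/I}(\Pi^n)\Big\}\le0.$$
Pass to a subsequence with $v_n\to v$ and $\Pi^n\to\Pi$. If $v=0$, take $\chi=0$. Otherwise choose a continuous, compactly supported $\chi$ with $\mathcal R_v(\chi,\Pi)$ arbitrarily close to $B_v(\Pi)\le B_{1/I}(\Pi)$. This $\chi$ is a uniform limit of members of $\mathcal X_D$, and $\mathcal R_{v_n}(\chi,\Pi^n)\to\mathcal R_v(\chi,\Pi)$. The claim follows.

With (35) and Proposition 4, the claim shows that for each $\varepsilon>0$ these levels contribute at most $\mathcal B_{n,M}+\varepsilon d_*$ w.o.p.

Finally, $|\hat\beta|^2\le D[Y]^2$ and $|\hat\mu_j|\le|y_j|+D2^{j/2}$ always. The second moment of the loss is therefore at most polynomial in $n$, and the exceptional events contribute $o(1)$. This proves (37).

*Lower bound.* The next result, proved in the Appendix, identifies $I$ as the information about one wavelet coefficient.

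**Proposition 6.** *Let $a=a^{(n)}$ be regular weights of scale $N\ge n^c$, supported in $[1,n]$, and let $\mu_n\to\mu$. Under the law of $(e_i)_{i\in\mathbb Z}$, the log likelihood ratio for the law of $(e_i+\mu_na_i)_{i\in\mathbb Z}$ is*
$$\mu S^{1/g}(a)-\mu^2I/2+o_P(1),$$
*and $S^{1/g}(a)$ converges in distribution to $N(0,I)$.*

The experiments with finitely many values of $\mu$ therefore converge to the $N(\mu,1/I)$ experiment. Hence the Bayes risk for a fixed, finitely supported prior $\Pi$ converges to $B_{1/I}(\Pi)$ (Le Cam and Yang (2000)).

It suffices to prove (38) along a further subsequence of any given subsequence. Take $f_n\in\mathcal F$ attaining $\mathcal B_{n,M}$ up to $o(d_*)$. Index the levels $|j-j_*|\le M$ by $l=j-\lfloor j_*\rfloor$. Pass to a subsequence on which the set of indices $l$ is constant and each $\Pi_j$ converges weakly to some $\Pi^l$. Then $\|\Pi^l\|_p\le\liminf\|\Pi_j\|_p$.

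By truncating, shrinking and rounding towards zero, choose finitely supported $\tilde\Pi^l$ with
$$B_{1/I}(\tilde\Pi^l)\ge B_{1/I}(\Pi^l)-\varepsilon,\qquad\|\tilde\Pi^l\|_p<\|\Pi^l\|_p.$$
If $\Pi^l$ is the point mass at 0, take $\tilde\Pi^l=\Pi^l$ instead.

Draw the $\mu_{jk}$ independently from $\tilde\Pi^l$ at these levels, and set all others to zero. By the law of large numbers and (36), the resulting function lies in $\mathcal F$ with probability tending to one. Estimates may be clipped to the bounded range of the prior, which makes the loss $O(d_*)$. So $nR_n(\mathcal F)$ is at least the Bayes risk minus $o(d_*)$.

The Bayes risk for $\mu_{jk}$ can only fall if we reveal all other coefficients, and the errors outside $[1,n]$. What remains is the observation $e+\mu_{jk}\tilde a$, where $\tilde a_i=n^{-1/2}\psi_{jk}(i/n)$. Unless $\psi_{jk}$ wraps around, $|\tilde a|\to1$ and $\tilde a/|\tilde a|$ is regular of scale $n/2^j$.

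Proposition 6 applies along every sequence of such indices $k$. So the Bayes risk for $\mu_{jk}$ is at least $B_{1/I}(\tilde\Pi^l)-o(1)$, uniformly in $k$. Summing, and letting $\varepsilon\to0$, gives (38).

*Completion.* Both arguments apply also to the white noise model, in which $z_{jk}$ are independent $N(0,1/I)$. The lower bound then needs no approximation. For the upper bound set $\hat v=1/I$; the conclusions of Proposition 4 follow from Rosenthal's inequality.

Thus $n$ times each of the three risks in (9) lies within $\{A2^{-M/8}+o(1)\}d_*$ of $\mathcal B_{n,M}$. Letting $n\to\infty$ and then $M\to\infty$ proves Theorem 1. ∎

## 6. Where the Long Memory Rates Remain

**Proposition 7.** *Assume* (X) *and* (G), *and let $\mathcal F$ be as in Theorem 1.*

(a) *If $G$ is affine, then $R_n(\mathcal F)\gtrsim n^{-2\sigma\alpha/(2\sigma+\alpha)}$.*

(b) *For every $G$, the same lower bound holds for the maximum risk of any estimator $\hat\theta_{jk}=n^{-1/2}\eta_{jk}(Y(a^{jk}))$ with nonrandom 1-Lipschitz functions $\eta_{jk}$.*

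(c) *Suppose an unknown constant is added to $f$, and $G$ is unknown apart from $EG(X_0)=0$. Then the minimax squared error for the constant is at least of order $n^{-\alpha}$. This holds already over the family $G_\tau(x)=G(x+\tau)-EG(X_0+\tau)$, $|\tau|\le1$.*

*Proof.* Regular weights of scale $N$ satisfy $|\hat a(\omega)|^2\lesssim\min\{N,1/(N\omega^2)\}$. So the Kullback–Leibler divergence between the laws of $X$ and $X+\mu a$ is at most
$$\tfrac12\mu^2\int|\hat a|^2/g\lesssim\mu^2N^{\alpha-1}.$$
Also $\operatorname{Var}X(a)\asymp N^{1-\alpha}$, by (15) and because half the mass of $|\hat a|^2$ lies in $|\omega|\le A/N$.

Take $2^j\asymp n^{\alpha/(2\sigma+\alpha)}$ and $N=n/2^j$. Let $\mu_{jk}=\pm\varepsilon N^{(1-\alpha)/2}$ at level $j$, with independent fair signs. For small $\varepsilon$, all these functions lie in $\mathcal F$.

In case (a), changing one sign has bounded divergence. Each coordinate therefore has Bayes risk $\gtrsim N^{1-\alpha}$.

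In case (b), (15) shows that $e(a^{jk})$ differs from $EG'(X_0)\,X(a^{jk})$ by $O(\kappa_2(N)^{1/2})=o(N^{(1-\alpha)/2})$ in $L^2$. The risk of a Lipschitz rule is thus within $o(N^{1-\alpha})$ of its risk in Gaussian noise, whenever either is $O(N^{1-\alpha})$. Its Bayes risk is again $\gtrsim N^{1-\alpha}$.

In both cases the total is $\gtrsim2^jN^{1-\alpha}/n\asymp n^{-2\sigma\alpha/(2\sigma+\alpha)}$.

For (c), the constant $EG(X_0+\tau)$ with errors $G_\tau(X_i)$ produces the data $G(X_i+\tau)$. Flat weights are regular, so the laws for $\tau=0$ and $\tau=n^{-\alpha/2}$ are at bounded divergence. The two constants differ by order $n^{-\alpha/2}$. ∎

**Remarks.** 1. For centred errors, the sample mean estimates $\int f$ with squared error $O(n^{-\alpha})$. Adding it to $\hat f$ estimates a function with unknown mean at the rate $n^{-2\sigma/(2\sigma+1)}+n^{-\alpha}$. This is the rate found by Yang (2001) for random designs. When $\alpha>2\sigma/(2\sigma+1)$, the constant in (9) is unaffected.

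2. The data reveal which case holds. If $G$ is affine, each $L_\nu-EL_\nu$ is short, so $[W^\nu]\prec1$, whereas $[Y]^2\asymp N_0^{1-\alpha}$ w.o.p. The minimum in (4) then exceeds $n^c$ w.o.p. If $G$ is not affine, it is bounded w.o.p. Comparing this minimum with $D$ decides, w.o.p., whether to use $\hat f$ or a procedure for Gaussian errors.

3. Theorem 1 concerns a fixed error law. We make no claim of uniformity as $G$ approaches an affine function, where $I\to0$. The choice of $D$ was made for the proof and not for finite samples. Long memory linear processes with non-Gaussian innovations, for which Hallin, Taniguchi, Serroukh and Choy (1999) established local asymptotic normality, form a different model, and nothing is claimed for them.

## Appendix

**Proof of (20).** Fix a small $\varepsilon>0$. Cut the support of $a$ into $B=\lceil N^\varepsilon\rceil$ blocks of length $O(N/B)$, separated by gaps of length $M=\lceil N^{1-2\varepsilon}\rceil$. We may assume $M>4w$, since otherwise $N^c$ is absorbed in the implied constant.

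The gaps carry squared weight $O(N^{-\varepsilon})$, so by (15) they may be discarded. The block sums $F_1,\dots,F_B$ are centred and satisfy $\|F_k\|_\lambda\lesssim B^{-1/2}$.

Multiply the covariances between the variables entering different $F_k$ by $\rho\in[0,1]$. Gaussian interpolation gives
$$\frac d{d\rho}E_\rho\Phi\Big(\sum F_k\Big)=\frac12\sum_{k\ne k'}E_\rho\,\Phi''\Big(\sum F_k\Big)\langle\nabla F_k,\nabla F_{k'}\rangle,$$
where the inner product is the original one. Each block keeps its law, so (18) applies and $\|\sum F_k\|_\lambda\lesssim B^{1/2}$. The derivative is therefore
$$\lesssim B^5\{M^{-\alpha}\kappa_m(N)+NM^{-1-\alpha}\}.$$
Because $(m+1)\alpha>1$, this is $O(N^{-c})$ for small $\varepsilon$.

At $\rho=0$ the $F_k$ are independent. Lindeberg's replacement argument substitutes a normal variable of variance $\sum EF_k^2$, at a cost $O(B^{-1/2})$. The interpolation bound with $\Phi(x)=x^2$, together with (17), shows that this variance is $v(U)+O(N^{-c})$. ∎

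**Proof of Lemma 3.** Let $\bar F=R^{-1}\sum_{R<h\le2R}U_0V_h$. If $t'+t''\le m$, then $V^{(t'')}$ is short, so $\gamma_{t't''}(h)=O(h^{-1-c})$ by (16). Hence $c_l(\bar F)\to0$ for $l\le m$. It remains to show that
$$E|\bar F^\flat(a)|^2=\sum_{t\ge1}|E\nabla^t\bar F^\flat(a)|^2/t!$$
tends to zero uniformly over $|a|=1$. The equality is the Wiener chaos expansion.

The terms with $t>t_0>m$ sum to at most $E|\nabla^{m+1}\bar F(a)|^2/t_0$. By (14) this is $O(1/t_0)$, uniformly in $R$. So we may fix $t$. In (21) write
$$E\{(\partial_sU)_0(\partial_{s'}V)_h\}=E\partial_sU\;E\partial_{s'}V+\varepsilon_{ss'}(h),\qquad\varepsilon_{ss'}(h)\to0.$$

If $t>m$, the tensors $T$ are bounded, and the $\varepsilon_{ss'}$ contribute $o(1)$.

If $t\le m$, then $\sum_{s,s'}\varepsilon_{ss'}=\gamma_{t't''}$. Passing to the short part subtracts exactly $\gamma_{t't''}T_0(a)$ from the inner sum in (21). Together these contribute
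$$\sum_{s,s'}\varepsilon_{ss'}(h)\{T_{(s,s'+h)}(a)-T_{(0,h)}(a)\}+\gamma_{t't''}(h)\{T_{(0,h)}(a)-T_0(a)\},$$
which is $o(1)+O(h^{-c})$ by (12).

After averaging over $h$, the product terms give
$$\sum_ia_i\;E\nabla^{t'}U_i\otimes R^{-1}\sum_hE\nabla^{t''}V_{i+h}.$$
This vanishes if $t'=0$ or $t''=0$. Otherwise, the stationary sequence of tensors $E\nabla^{t'}U_i$ has an integrable spectral density $g_U\le Ag^{*t'}$, by (12). The sequence $E\nabla^{t''}V_i$ has a bounded spectral density $g_V$, by (15).

The squared norm of the display is at most the supremum of the convolution of $g_U$ with $g_V\,|R^{-1}\sum_he^{\mathrm ih\omega}|^2$. The latter function is uniformly bounded and tends to zero in $L^1$. Since $g_U$ is integrable, the supremum tends to zero. ∎

**Proof of Proposition 6.** By (28), $S^{1/g}(a)$ is approximated in $L^2$, uniformly in $a$, by $S^\zeta(a)$ with $S^\zeta$ local and short. So (20) gives the normal limit.

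Write $X^*=X^{1/g}$ and $\Omega_{ii'}=EX^*_iX^*_{i'}=\int e^{\mathrm i(i-i')\omega}/g$. The matrix $\Omega$ has bounded operator norm, and $EX^*_iX_{i'}=\delta_{ii'}$. Thus $X_1^*,\dots,X_n^*$ is the basis dual to the residuals of $X_1,\dots,X_n$ given all the other $X_i$. The conditional law of $X_1,\dots,X_n$ therefore has precision matrix $\Omega$, and the gradient of its log density is $-X^*$.

Put $\delta_i=G^{-1}(e_i-\mu_na_i)-X_i$. Whenever all the $\delta_i$ are defined, the log likelihood ratio is
$$-\sum_i\delta_iX_i^*-\tfrac12\sum_{i,i'}\Omega_{ii'}\delta_i\delta_{i'}+\sum_i\log\frac{b(X_i+\delta_i)}{b(X_i)}.$$

With probability tending to one, $\max_{i\le n}(|X_i|+|X_i^*|)\le A\sqrt{\log n}$. On this range $b$ and each of its derivatives are bounded by $n^{o(1)}$, while $\max|a_i|\lesssim n^{-c/2}$. So the $\delta_i$ are defined and, writing $b_i=b(X_i)$ and so on,
$$\delta_i=-\mu_na_ib_i+\tfrac12\mu_n^2a_i^2b_ib_i'+O(n^{o(1)}|a_i|^3),$$
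$$\log\{b(X_i+\delta_i)/b_i\}=-\mu_na_ib_i'+\tfrac12\mu_n^2a_i^2b_ib_i''+O(n^{o(1)}|a_i|^3).$$
The log likelihood ratio is therefore
$$\mu_nS^{1/g}(a)-\frac{\mu_n^2}2\Big\{\sum_ia_i^2(b_ib_i'X_i^*-b_ib_i'')+\sum_{i,i'}a_ia_{i'}\Omega_{ii'}b_ib_{i'}\Big\}+o_P(1).$$

The Gaussian sequence $(X_i,X_i^*)$ has covariances tending to zero, so it is mixing. Since $\max a_i^2\to0$, the first sum in braces converges in $L^2$ to its mean. By integration by parts, this mean is $E(bb')'(X_0)-E(bb'')(X_0)=Eb'(X_0)^2$.

Likewise, $\sum_ia_ia_{i+h}b_ib_{i+h}\to Eb_0b_h$ in $L^2$ for each fixed $h$. Approximate the continuous function $1/g$ uniformly by trigonometric polynomials. Since $1/g$ vanishes at the origin, the second sum converges in probability to $\int g_b/g$. The two limits add up to $I$. ∎
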